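# Sparse higher order partial least squares at the computational threshold for variable selection and tensor denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Higher Order Partial Least Squares (SHOPS) regression selects predictors and denoises a tensor response through a few latent directions. Park and Keleş (2023) proved that it recovers active sets of sizes $s_1,s_2,s_3$ in a $d_1\times d_2\times d_3$ coefficient tensor from order $s_1s_2s_3\theta^{-2}\log d$ observations, where $\theta$ is the signal to noise ratio and $d=d_1d_2d_3$. We show that the latent factor structure behind partial least squares lowers this requirement by a polynomial factor. For bounded rank and a bounded effective number of factors of strength $\lambda$, the quantity $s_1s_2s_3/\theta^2$ can be replaced by
$$\frac{k_2k_3}{\theta^2}+\min\Big\{\frac{k_1k_2k_3}{\theta^2},\ \frac{k_1^2}{\lambda^2},\ \frac{k_2^2k_3^2}{\theta^4}\Big\},\qquad k_m=\min(s_m,\sqrt{d_m}),$$
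plus the usual minimum signal terms. With equal sparsities and fixed strengths, order $s^2\log d$ observations suffice instead of $s^3\log d$. Our estimator runs in polynomial time, needs no orthogonal decomposability or eigengap, and has an error bound with better dependence on the rank. A lower bound for low-degree polynomials matches the new threshold up to logarithmic factors, for all dimensions and sparsity levels.

## 1 Introduction

Single cell assays and imaging studies often record an array for each subject, together with many correlated covariates. Typically, few covariates matter, and they affect a small part of the array. Since subjects are scarce, it is important to know how many are needed to locate the association by a feasible computation.

Partial Least Squares (PLS) regresses on a few latent directions of the covariates. Its standard justification is the condition of Helland and Almøy (1994), under which the relevant directions lie in a few eigenspaces of the covariate covariance. Chun and Keleş (2010) added variable selection to PLS, and Zhao et al. (2013) extended it to tensors. The SHOPS method of Park and Keleş (2023) does both. Their main theorem gives exact support recovery when $n\theta^2\gtrsim s_1s_2s_3\log d$.

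The same product appears when one observes a single sparse tensor in Gaussian noise. Zhang and Han (2019) require a squared signal to noise ratio of order $s_1s_2s_3\log d$. For a rank-one tensor with common dimension $p$ and sparsity $s$, Luo and Zhang (2022) and Choo and d'Orsi (2021) give algorithms and evidence of hardness that place the threshold at $\min(s^3,p^{3/2})$, up to logarithms. This suggests little room for improvement when $s\le\sqrt p$.

A regression sample, however, also supplies the covariances of the predictors and of the responses. It is known that a spiked matrix can help to recover a tensor that shares one of its factors. Richard and Montanari (2014) used this idea, and Tabanelli et al. (2025) analyzed it sharply for dense rank-one signals in proportional dimensions. Swain et al. (2025) and Mergny and Zdeborová (2025) studied PLS and competing spectral methods for dense matrices. Computational limits for related problems were obtained by Diakonikolas et al. (2023) for tensor association detection and by Laha and Mukherjee (2021) for sparse canonical correlation analysis. To our knowledge, the threshold for sparse tensor PLS has not been determined.

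We make three contributions. **1)** We construct a polynomial-time estimator that recovers all three active sets at the sample size in the abstract. For factors of fixed strength, this reduces the benchmark $\min(s^3,p^{3/2})$ to $\min(s^2,p)$. **2)** We remove the orthogonal decomposability, eigengap, loading ratio and identifiability assumptions of Park and Keleş, and we sharpen their error rate. **3)** We prove a matching lower bound for low-degree polynomials. It also identifies weak-factor regimes where their product condition is sharp for this class of methods.

Section 2 reviews the model and the existing guarantee. Section 3 presents the estimator and our results. All proofs are in the Supplement.

## 2 Sparse tensor partial least squares

### 2.1 Notation and preliminaries

We write $\times_m$ for the mode-$m$ product and $\circ$ for the outer product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a third order tensor $\mathcal T$, the unfolding $\mathcal T_{(m)}$ has its *rows* indexed by mode $m$, and its column space is $U_m(\mathcal T)$. The least nonzero singular value among the three unfoldings is $\sigma_*(\mathcal T)$. A mode-$m$ slice is the matrix obtained by fixing the $m$th index.

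A *frame* is a matrix with orthonormal columns, and $I_J$ is the frame of coordinate vectors indexed by $J$. The projection onto a frame or subspace $V$ is $P_V$. We say that $V$ **captures** a subspace $U$ if $\|(I-P_V)P_U\|\le1/2$. In that case $\|V^Ty\|\ge(\sqrt3/2)\|y\|$ for all $y\in U$.

For symmetric $G$, the frame $\mathrm{Eig}_R(G)$ consists of eigenvectors for the $R$ largest eigenvalues, or of all eigenvectors if there are fewer. We put $\mathrm{SVD}_R(A)=\mathrm{Eig}_R(AA^T)$. Throughout, $1\le s_m\le d_m$ and
$$d=d_1d_2d_3\ge3,\qquad \ell=\log d,\qquad s_{\max}=\max_ms_m,\qquad k_m=\min(s_m,\sqrt{d_m}).$$

### 2.2 The SHOPS model and its existing guarantee

We observe $X\in\mathbb R^{n\times d_1}$ and $\mathcal Y\in\mathbb R^{n\times d_2\times d_3}$ with
$$\mathcal Y=\mathcal B\times_1X+\sigma_2\mathcal F.\tag{1}$$
The rows $x_i$ of $X$ are independent $N(0,\Sigma_X)$ vectors. The entries of $\mathcal F$ are independent $N(0,1)$ variables, independent of $X$. Let $Y_i$ be the $i$th response matrix and $\Sigma_{\mathcal Y}=\mathrm{Cov}(\mathrm{vec}\,Y_i)$. The cross-covariance tensor is $\mathcal C=\mathcal B\times_1\Sigma_X$. The active set $\mathcal A_m^*$ indexes its nonzero mode-$m$ slices.

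The *SHOPS model* adds the following structure. First, $\Sigma_X=\sigma_1^2I+\Gamma\Gamma^T$, where $\Gamma$ has orthogonal columns and $\alpha=\|\Gamma\|$ is at most a constant times $\sigma_1$. Second, $\mathcal C=\sum_{r\le R}\vartheta_r\,u_{1r}\circ u_{2r}\circ u_{3r}$, with $\vartheta_1\ge\dots\ge\vartheta_R>0$ and orthonormal loadings in each mode. Third, each $u_{1r}$ lies in the span of its own group $\Gamma_r$ of $K_r$ columns of $\Gamma$. These $K=\sum_rK_r$ *relevant* columns vanish outside $\mathcal A_1^*$.

Let $s_m=|\mathcal A_m^*|$ and $\nu=(\alpha+\sigma_1)\{(\alpha+\sigma_1)\|\mathcal B\|_F+\sigma_2\}$. Let $\vartheta_*$ be the smallest leading weight over the $K$ population deflation steps. Theorem 2 of Park and Keleş assumes
$$\vartheta_*\ge C\nu\sqrt{s_1s_2s_3\ell/n},\qquad |u_i|\ge\delta/\sqrt{s_1s_2s_3},\tag{2}$$
where $u_i$ ranges over the nonzero entries of the leading loadings at those steps. It further assumes an eigengap at each step, bounded ratios of loading entries, and a bound on covariances between active and inactive predictors. It concludes that the active sets are recovered and that the Frobenius error is $O_p\big(K\sqrt{(s_1+s_2+s_3)/n}\big)$.

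## 3 Multi-start sparse higher order partial least squares

### 3.1 Model assumptions

We work in a larger class. The first assumption fixes the units and keeps the bounded condition number of the SHOPS model.

**Assumption 1.** For a constant $\kappa\ge2$, we have $\kappa^{-1}I\preceq\Sigma_X\preceq I$ and $\Sigma_{\mathcal Y}\preceq I$.

The second replaces orthogonal decomposability by low multilinear rank. It allows $\mathcal B=0$.

**Assumption 2.** For $\theta,\mu\in(0,1]$: **(a)** $|\mathcal A_m^*|\le s_m$, and the mode-1 slices of $\mathcal B$ outside $\mathcal A_1^*$ vanish; **(b)** each unfolding of $\mathcal C$ has rank at most $R$, and its nonzero singular values are at least $\theta$; **(c)** each nonzero slice of $\mathcal C$ has spectral norm at least $\mu$.

The following condition relaxes that of Helland and Almøy to an inequality.

**Condition 1.** For $\lambda\in(0,1]$ and $\rho\ge1$, we have $\Sigma_X=\sigma_1^2I+M$ with $M\succeq\lambda P_{U_1(\mathcal C)}$ and $\operatorname{tr}M\le\rho\lambda$.

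Here $\lambda$ is the strength of the relevant factors and $\rho$ is an effective number of factors. Irrelevant factors may be dense and may overlap the active predictors. We write $\lambda=0$ when Condition 1 is not imposed, and we denote the resulting class of models by $\mathcal P$.

### 3.2 Implementation and the corresponding algorithms

The estimator forms three candidate frames of latent predictor directions, one from each covariance. It then estimates the response directions, selects the active sets, and refits.

Call mode $m$ *sparse* if $s_m\le\sqrt{d_m}$, and *dense* otherwise. A *cell* is a subset of $[d_2]\times[d_3]$ obtained by fixing the indices of the sparse response modes and letting the others vary. Let $b$ be the product of $d_m$ over the dense response modes, and $h$ the product of $s_m$ over the sparse ones. Cells have size $b$, at most $h$ cells carry signal, and
$$h\sqrt b=k_2k_3.\tag{3}$$

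Split the sample into 13 folds of size $n_0=\lfloor n/13\rfloor$. For a sufficiently large absolute constant $C_0$, set
$$\epsilon=2\sqrt{\kappa/n_0},\qquad \tau=C_0\epsilon\sqrt{R+\ell},\qquad \tau'=C_0\epsilon\sqrt{R^2+\ell}.$$
For a frame $W$, let $\hat{\mathcal T}_W^f=\mathcal Y\times_1(XW)^+$, computed on fold $f$. When $W$ is the $i$th coordinate vector, we write this as a $d_2\times d_3$ matrix $\hat T_i^f$. We use two operations.

- **Screen.** Given two estimates of a block with $p$ entries, retain the block if their inner product exceeds $C_0\epsilon^2\sqrt p\,\ell$.
- **PCA$(q,L)$.** Given a partition of the coordinates into equal blocks, keep the $q$ blocks of largest total sample variance on fold 1, or all blocks if there are fewer. Return $\mathrm{Eig}_L$ of the fold 2 sample covariance of the kept coordinates.

Sample moments are uncentered. Objects computed on subsets of coordinates are padded with zeros. A step with empty input returns empty frames.

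**Algorithm 1 (candidate predictor directions).**

1. *Cross-covariance start.* If mode 1 is dense, set $W_{X\mathcal Y}=I$. Otherwise, Screen each cell of $(\hat T_i^1,\hat T_i^2)$ for each $i$. Set $W_{X\mathcal Y}=I_J$, where $J$ contains the $i$ with a retained cell.
2. *Predictor start.* Obtain $W_X$ by applying PCA$(q,\lceil16\rho\rceil)$ to the $x_i$. If mode 1 is sparse, use singleton blocks and $q=\lceil16\rho s_1\rceil$. Otherwise use one block and $q=1$.
3. *Response start.* Obtain $Z$ by applying PCA$(h,R)$ to the $\mathrm{vec}\,Y_i$, with cells as blocks. Set $W_{\mathcal Y}=I_J$ with $J=\{i:\|Z^T\mathrm{vec}\,\hat T_i^3\|>\tau\}$.

**Algorithm 2 (response directions from a frame $W$ with $L$ columns).**

1. Screen the blocks $[L]\times\text{cell}$ of $(\hat{\mathcal T}_W^4,\hat{\mathcal T}_W^5)$. Let $J_2,J_3$ be the indices that occur in retained cells, and let $J_1=[L]$. Choose $m^*$ to maximize $|J_m|$.
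2. For each $m\ne m^*$, let $\hat A,\hat A'$ be the mode-$m$ unfoldings of $\hat{\mathcal T}_W^6,\hat{\mathcal T}_W^7$ restricted to $J_1\times J_2\times J_3$. Set $V_m=\mathrm{Eig}_R(\hat A\hat A'^T+\hat A'\hat A^T)$.
3. If $m^*\ne1$, form $(\hat{\mathcal T}_W^8\times_{m\ne m^*}V_m^T)_{(m^*)}$ and zero its rows of norm at most $\tau'$. Let $V_{m^*}$ be $\mathrm{SVD}_R$ of the result.
4. Return $V_2,V_3$.

**Algorithm 3 (selection and refitting).**

1. Run Algorithm 2 with each of $W_{X\mathcal Y},W_X,W_{\mathcal Y}$. For $m=2,3$, let $V_m$ be a frame for the joint span of the three outputs.
2. Set $\hat{\mathcal A}_1=\{i:\|V_2^T\hat T_i^9V_3\|>\tau\}$. If it is empty, return empty sets and $\hat{\mathcal B}=0$. Otherwise write $\tilde{\mathcal B}^f=\hat{\mathcal T}_W^f$ for $W=I_{\hat{\mathcal A}_1}$.
3. Set $V_1=\mathrm{SVD}_R\big((\tilde{\mathcal B}^{10}\times_2V_2^T\times_3V_3^T)_{(1)}\big)$.
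4. For $m=2,3$, let $\hat{\mathcal A}_m$ index the mode-$m$ slices of $\tilde{\mathcal B}^{11}\times_{j\ne m}V_j^T$ with spectral norm above $\tau$.
5. For each $m$, let $\hat P_m$ project onto $\mathrm{SVD}_R$ of the rows $\hat{\mathcal A}_m$ of $(\tilde{\mathcal B}^{12}\times_{j\ne m}V_j^T)_{(m)}$.
6. Return the sets and $\hat{\mathcal B}=\tilde{\mathcal B}^{13}\times_1\hat P_1\times_2\hat P_2\times_3\hat P_3$.

Every step is a least squares fit, a thresholding or an eigendecomposition, so the cost is polynomial in $n$ and $d$. The individual operations have precedents. PCA$(q,L)$ is a block version of the method of Johnstone and Lu (2009). Spectral estimation from unfoldings follows Richard and Montanari (2014). Projection before thresholding follows Zhang and Han (2019), and sample splitting is used as in Deshpande and Montanari (2016) and Park and Keleş (2023).

### 3.3 Theoretical results for the multi-start estimator

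The three starts have costs
$$N_{X\mathcal Y}=\frac{k_1k_2k_3}{\theta^2},\qquad N_X=\frac{k_1(k_1+\rho)}{\lambda^2}+\frac{\sqrt\rho\,k_2k_3}{\theta^2},\qquad N_{\mathcal Y}=\frac{k_2^2k_3^2}{\theta^4},$$
with $N_X=\infty$ if $\lambda=0$. Let $N$ be the smallest of the three.

The proof has three steps. **Step 1:** the start of least cost captures $U_1(\mathcal C)$ with few columns (Lemma 6). **Step 2:** regression on those columns leaves a smaller tensor, from which the response subspaces are captured (Lemma 7). **Step 3:** projection onto the captured subspaces preserves a constant fraction of each active slice, which gives exact selection and the error bound.

**Theorem 1.** *There are constants $C_1,C$, depending only on $\kappa$, with the following property. Suppose that the model belongs to $\mathcal P$ and*
$$n\ge C_1\Big\{N\ell+\frac{R+\ell}{\mu^2}+\frac{s_{\max}(R^2+\ell)}{\theta^2}\Big\}.\tag{4}$$
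*Then the output of Algorithm 3 satisfies:*

**(i)** *$\hat{\mathcal A}_m=\mathcal A_m^*$ for $m=1,2,3$, with probability at least $1-C/d$;*

**(ii)** *for every $t\ge0$, with probability at least $1-C/d-4e^{-t}$,*
$$\|\hat{\mathcal B}-\mathcal B\|_F^2\le C\sigma_2^2\,\frac{R(s_1+s_2+s_3)+R^3+Rt}{n}.$$

The next statement relates this result to the existing guarantee.

**Corollary 1.** *In the SHOPS model, divide $X$ by $\alpha+\sigma_1$ and $\mathcal Y$ by $\nu/(\alpha+\sigma_1)$. Let $\gamma_*$ be the least norm of a relevant column of $\Gamma$. The rescaled model belongs to $\mathcal P$ with*
$$\theta=\frac{\vartheta_R}{\nu},\quad \mu=\min_m\min_{i\in\mathcal A_m^*}\max_r\frac{\vartheta_r|u_{mr,i}|}{\nu},\quad \lambda=\frac{\gamma_*^2}{(\alpha+\sigma_1)^2},\quad \rho=\frac{\|\Gamma\|_F^2}{\gamma_*^2}.$$
*If $R\le\ell$ and (2) holds with fixed $\delta>0$ and a sufficiently large constant, then (4) holds. Moreover, $R(s_1+s_2+s_3)+R^3\le2K^2(s_1+s_2+s_3)$.*

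Thus (2) gives both conclusions of Park and Keleş without their three further assumptions. When $R^2\le s_{\max}$, the factor $K$ in their rate improves to $\sqrt R$.

The main gain is in sample size. The table takes $R,\rho,\theta$ fixed and loadings of comparable magnitude, so that $\mu^2\asymp\theta^2/s_{\max}$. A common factor $\log d$ is omitted.

| Sparsity | Factor strength | Required by (2) | Required by (4) |
|---|---|---|---|
| $s_m=s\le\sqrt{d_m}$ | $\lambda\asymp1$ | $s^3$ | $s^2$ |
| $s_m=s\le\sqrt{d_m}$ | general $\lambda$ | $s^3$ | $\min(s^3,s^2/\lambda^2)$ |
| $s_m=d_m=p$ | $\lambda\asymp1$ | $p^3$ | $p$ |
| $s_m=d_m=p$ | general $\lambda$ | $p^3$ | $\min(p^{3/2},p/\lambda^2)$ |
| $s_1=s^4,\ s_2=s_3=s$ | any $\lambda$ | $s^6$ | $s^4$ |

The last row uses the response start and needs no factor structure. In the dense rows, the separate non-sparse theorem of Park and Keleş also gives consistency for $n\gg p$, but under an initialization assumption. Theorem 1 has no such assumption.

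Note also that $N_{X\mathcal Y}$ is the geometric mean of $k_1^2$ and $N_{\mathcal Y}$. For fixed $\lambda$ and $\rho$, the cross-covariance start customary in PLS is therefore never better in order than the better of the other two.

### 3.4 Lower bounds

For bounded $\rho$, the cost $N$ has the same order as
$$N^*=\frac{k_2k_3}{\theta^2}+\min\Big\{\frac{k_1k_2k_3}{\theta^2},\frac{k_1^2}{\lambda^2},\frac{k_2^2k_3^2}{\theta^4}\Big\}.$$
Any procedure with guarantee (i) also tests whether $\mathcal B=0$. We show that low-degree polynomials cannot separate these hypotheses below $N^*$. See Wein (2025) for this framework and its interpretation.

**Theorem 2.** *Let $\theta\le1/4$, $0\le\lambda\le1/2$ and $\mu\le\theta/\sqrt{s_{\max}}$.*

**(i)** *There are a model in $\mathcal P$ with $\mathcal B=0$ and a prior on rank-one models in $\mathcal P$ with $\|\mathcal B\|_F\ge\theta$ such that the following holds. Write $\mathbb E_0$ and $\mathbb E_1$ for expectation under the first model and under the mixture. For absolute constants $c,C$, if $nD^4\le cN^*$, then every polynomial $f(X,\mathcal Y)$ of degree at most $D$ satisfies*
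$$(\mathbb E_1f-\mathbb E_0f)^2\le C\,\frac{nD^4}{N^*}\,\mathrm{Var}_0f.$$

**(ii)** *If $s_2\ge2$ and $d_2\ge3$, every estimator of $\mathcal A_2^*$ has worst-case error probability over $\mathcal P$ at least $1-(2n\mu^2+\log2)/\log(d_2-1)$.*

For bounded $R$ and $\rho$ in this range, (4) reads $n\gtrsim(N^*+\mu^{-2})\log d$. Part (ii) shows that the term $\mu^{-2}$ is statistically necessary. Part (i), with $D$ polylogarithmic, matches $N^*$ up to logarithmic factors. In particular, the product $s_1s_2s_3/\theta^2$ is sharp in this sense when all modes are sparse and $\lambda^2s_2s_3\le\theta^2s_1\le s_2s_3$.

## 4 Practical considerations for selecting the tuning parameters

The algorithms use only upper bounds on the sparsities, $R$, $\rho$ and $\kappa$. Scaling the data to meet Assumption 1 requires upper bounds on $\|\Sigma_X\|$ and $\|\Sigma_{\mathcal Y}\|$, as do the theoretical thresholds of SHOPS. The values $\theta,\mu,\lambda,\sigma_1,\sigma_2$ are not needed.

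The user also need not know which start is best. A failed start adds at most $R$ columns to each pooled frame, and this changes only constants.

## 5 Discussion

The latent factor condition of PLS has a computational benefit. It allows the predictor directions to be learned before the association is detected, after which the tensor problem costs about as much as a matrix problem. Theorems 1 and 2 quantify this benefit for every factor strength in their range and every combination of sparsities.

The guarantees concern a new estimator, and we do not claim them for the original SHOPS algorithm. Theorem 2(i) is evidence of hardness, but it does not exclude every polynomial-time algorithm. We have not optimized the dependence on $R$, $\rho$ or $\kappa$, and we report no numerical experiments. Removing the sample splitting and allowing a diverging condition number are natural next steps.

## Supplement: proofs

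Constants $c,C$ may depend on $\kappa$ and $C_0$, but not on $C_1$. Those in Lemmas 2 and 4 are absolute. "With high probability" means with probability at least $1-C/d$. Each step uses fresh folds, and we condition on earlier outputs without comment.

Since $\epsilon^2\le C/n$, condition (4) makes each of
$$\epsilon^2(N+s_1)\ell,\qquad \tau^2/\mu^2,\qquad s_{\max}\tau'^2/\theta^2\tag{5}$$
at most $C/C_1$. We choose $C_1$ last, so these quantities are as small as required.

### S.1 Preliminary lemmas

**Lemma 1.** **(a)** *Suppose $\|Hy\|\ge a\|y\|$ on $U_m(\mathcal T)$ for some $a>0$, and let $\mathcal T'=\mathcal T\times_mH$. Then the unfolding ranks are unchanged and $\sigma_*(\mathcal T')\ge a\sigma_*(\mathcal T)$. For $j\ne m$,*
$$U_j(\mathcal T')=U_j(\mathcal T),\qquad \mathcal T'_{(j)}\mathcal T'^{\,T}_{(j)}\succeq a^2\mathcal T_{(j)}\mathcal T_{(j)}^T,$$
*and each mode-$j$ slice keeps at least $a$ times its spectral norm.*

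**(b)** *If $\operatorname{rank}A\le R$ and $V=\mathrm{SVD}_R(A+E)$, then $\|(I-P_V)A\|\le2\|E\|$ and $\|(I-P_V)A\|_F\le2\sqrt R\|E\|$.*

**(c)** *If $\|(I-P_V)A\|$ is at most half the least nonzero singular value of $A$, then $V$ captures the column space of $A$.*

*Proof.* (a) For any $y$, the mode-$m$ fibers of $\mathcal T\times_jy^T$ lie in $U_m(\mathcal T)$. Applying $H$ therefore keeps at least $a$ times both the Frobenius norm and the spectral norm of this matrix, and it maps zero to zero. This proves the claims for mode $j$. For mode $m$, use $\|H\mathcal T_{(m)}z\|\ge a\|\mathcal T_{(m)}z\|$.

(b) Weyl's inequality gives $\|(I-P_V)(A+E)\|\le\|E\|$, and $(I-P_V)A$ has rank at most $R$.

(c) The projection onto the column space of $A$ is $AA^+$. ∎

Call a Gaussian array an **$\epsilon$-copy** of $A$ if its mean is $A$ and its vectorization has covariance at most $\epsilon^2I$. Restriction to fixed coordinates, and multiplication along a mode by the transpose of a fixed frame, map copies to copies.

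**Lemma 2.** *Let $t\ge0$.*

**(a)** *An $\epsilon$-copy $\hat A$ of a $p\times q$ matrix $A$ satisfies $\|\hat A-A\|\le C\epsilon\sqrt{p+q+t}$ with probability at least $1-e^{-t}$.*

**(b)** *Independent $\epsilon$-copies $g,g'$ of $0\in\mathbb R^p$ satisfy $|\langle g,g'\rangle|\le C\epsilon^2\sqrt{t(p+t)}$ with probability at least $1-3e^{-t}$.*

**(c)** *Let $\hat\Lambda$ be the sample covariance of $n_0$ independent $N(0,\Lambda)$ vectors in $\mathbb R^p$, where $\Lambda\preceq I$ and $p+t\le n_0$. With probability at least $1-4e^{-t}$,*
$$\|\hat\Lambda-\Lambda\|\le C\sqrt{(p+t)/n_0},\qquad |\operatorname{tr}(\hat\Lambda-\Lambda)|\le2\sqrt{pt/n_0}+2t/n_0.$$

*Proof.* For (a), the norm is at most twice the maximum of the bilinear form over $1/4$-nets of the two spheres. There are at most $9^{p+q}$ pairs, and each form is Gaussian with variance at most $\epsilon^2$. For (b), condition on $g'$ and bound $\|g'\|$ by (a). The bounds in (c) follow from Vershynin (2018, Theorem 4.6.1) and Laurent and Massart (2000, Lemma 1). ∎

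**Lemma 3.** *Let $W$ be a fixed frame with $L$ columns, where $L+\ell\le cn$. On an event determined by $XW$, of probability at least $1-C/d^2$, the tensor $\hat{\mathcal T}_W^f$ is, conditionally on $XW$, an $\epsilon$-copy of*
$$\mathcal T_W=\mathcal C\times_1(W^T\Sigma_XW)^{-1}W^T.$$
*If $W=I_{\mathcal A_1^*}$, it is a $\sigma_2\epsilon$-copy of $\mathcal B_{[\mathcal A_1^*,,]}$.*

*Proof.* By joint normality, $\mathrm{vec}\,Y_i=(\mathcal T_W)_{(1)}^TW^Tx_i+r_i$. The residual $r_i$ is Gaussian, independent of $W^Tx_i$, and has covariance $\Omega\preceq\Sigma_{\mathcal Y}\preceq I$. The least squares error is thus conditionally centered Gaussian with covariance $(W^TX^TXW)^{-1}\otimes\Omega$. Lemma 2(c) with $t=2\ell$ gives $W^TX^TXW\succeq n_0(4\kappa)^{-1}I$. For $W=I_{\mathcal A_1^*}$, Assumption 2(a) shows that $r_i$ is the noise in (1), so $\Omega=\sigma_2^2I$. ∎

In particular, $\hat T_i^f$ is a copy of $\mathcal C_{[i,,]}/(\Sigma_X)_{ii}$, and $(\Sigma_X)_{ii}\le1$. We apply this fact separately for each $i$ and then take a union bound. No independence across $i$ is needed.

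**Lemma 4.** **(a)** *Apply Screen to two independent $\epsilon$-copies of $a\in\mathbb R^p$. With probability at least $1-C/d^2$, retention implies $a\ne0$, and rejection implies $\|a\|^2\le4C_0\epsilon^2\sqrt p\,\ell$.*

**(b)** *Let $\hat A,\hat A'$ be independent $\epsilon$-copies of a $p\times q$ matrix $A$ of rank at most $R$, where $p\le q$. With high probability, $V=\mathrm{Eig}_R(\hat A\hat A'^T+\hat A'\hat A^T)$ satisfies $\|(I-P_V)A\|^2\le C\epsilon^2\sqrt{pq}\,\ell$.*

*Proof.* (a) By the Gaussian tail bound and Lemma 2(b), the inner product differs from $\|a\|^2$ by at most
$$C\epsilon\sqrt\ell\,\|a\|+C\epsilon^2\sqrt p\,\ell\le\tfrac12\|a\|^2+C_0\epsilon^2\sqrt p\,\ell.$$
Both claims follow.

(b) Let $E,E'$ be the two errors, and let $Q$ be a frame for the row space of $A$. It has at most $p$ columns, so Lemma 2(a) gives $\|EQ\|+\|E'Q\|\le C\epsilon\sqrt{p+\ell}$. Apply Lemma 2(b) to $E^Ty$ and $E'^Ty'$ with $t=C(p+\ell)$, for $y,y'$ in a $1/4$-net. This gives $\|EE'^T\|\le C\epsilon^2\sqrt{pq}\,\ell$.

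Put $G=(\hat A\hat A'^T+\hat A'\hat A^T)/2$. For all unit $y$,
$$\big|y^TGy-\|A^Ty\|^2\big|\le\|A^Ty\|(\|EQ\|+\|E'Q\|)+\|EE'^T\|\le\tfrac12\|A^Ty\|^2+\eta,$$
where $\eta=C\epsilon^2\sqrt{pq}\,\ell$. The kernel of $A^T$ has codimension at most $R$, so $G$ has at most $R$ eigenvalues above $\eta$. A unit vector $y\perp V$ therefore has $y^TGy\le\eta$, and hence $\|A^Ty\|^2\le4\eta$. ∎

The next lemma does not require $U$ to be an eigenspace. This is what permits dense irrelevant factors and removes the need for an eigengap.

**Lemma 5.** *Apply PCA$(q,L)$, with at most $d$ blocks of size $b_0$, to centered Gaussian vectors with covariance $\sigma^2I+M\preceq I$. Suppose $M\succeq\lambda_0P_U$, where $0<\lambda_0\le1$ and $U$ is supported on at most $h_0$ blocks. Suppose that at most $q$ diagonal blocks of $M$ have trace above $\lambda_0/(16h_0)$, and that at most $L$ eigenvalues of $M$ exceed $\lambda_0/16$. If $n\lambda_0^2\ge C(h_0^2b_0\ell+qb_0)$, then the output $V$ captures $U$ with high probability.*

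*Proof.* By Lemma 2(c), all sample block traces are within $\lambda_0/(64h_0)$ of their means. Consider a discarded block $g$. Among $g$ and the $q$ kept blocks, some block has $M$-trace at most $\lambda_0/(16h_0)$, and its sample trace is at least that of $g$. The term $b_0\sigma^2$ is common to all blocks, so $\operatorname{tr}M_{gg}\le3\lambda_0/(32h_0)$.

Let $P_J$ project onto the kept coordinates. Sum the inequality $\lambda_0\operatorname{tr}(P_U)_{gg}\le\operatorname{tr}M_{gg}$ over the discarded blocks that support $U$. This gives $\|(I-P_J)P_U\|_F^2\le3/32$.

On fold 2, the sample covariance of the at most $qb_0$ kept coordinates has spectral error at most $\lambda_0/64$. Let $y\perp V$ be a unit vector supported on them. By eigenvalue interlacing and Weyl's inequality, its sample variance is at most $\sigma^2+\lambda_0/16+\lambda_0/64$. Hence
$$\lambda_0\|P_Uy\|^2\le y^TMy\le3\lambda_0/32,$$
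which means $\|(P_J-P_V)P_U\|^2\le3/32$. Adding the two bounds gives $\|(I-P_V)P_U\|^2\le3/16$. ∎

### S.2 Proof of Theorem 1

We first assume $\mathcal C\ne0$.

**Lemma 6 (Step 1).** *With high probability, the frame $W$ from a start of least cost captures $U_1(\mathcal C)$, and its number of columns $L$ satisfies*
$$L\le C(N+s_1),\qquad \sqrt L\,k_2k_3/\theta^2\le C(N+s_1).\tag{6}$$

*Proof.* *Case $N=N_{X\mathcal Y}$.* If mode 1 is dense, then $W=I$ and $L=k_1^2$. Otherwise, Lemmas 3 and 4(a) give $J\subseteq\mathcal A_1^*$. At most $s_1h$ screened blocks are nonzero, so (3) and (5) give
$$\|\mathcal C_{[J^c,,]}\|_F^2\le s_1h\cdot4C_0\epsilon^2\sqrt b\,\ell=4C_0\epsilon^2N\ell\,\theta^2\le\theta^2/4.$$
Then $W$ captures $U_1(\mathcal C)$ by Lemma 1(c). In both situations $L\le k_1^2$. Since $N_{X\mathcal Y}\le N_{\mathcal Y}$, we have $k_1\le k_2k_3/\theta^2$, and so $k_1^2\le N$. This proves (6).

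*Case $N=N_X$.* Apply Lemma 5 with $\lambda_0=\lambda$ and $U=U_1(\mathcal C)$. Take $(h_0,b_0)=(s_1,1)$ if mode 1 is sparse, and $(h_0,b_0)=(1,d_1)$ otherwise. The two counting hypotheses follow from $\operatorname{tr}M\le\rho\lambda$, the first being trivial when there is one block. Also
$$h_0^2b_0\ell+qb_0\le Ck_1(k_1+\rho)\ell\le C\lambda^2N\ell.$$
Thus $W_X$ captures $U_1(\mathcal C)$. Finally, $L\le17\rho$ gives (6).

*Case $N=N_{\mathcal Y}$.* Let $U$ be the row space of $\mathcal C_{(1)}$. We have
$$\Sigma_{\mathcal Y}-\sigma_2^2I=\mathcal C_{(1)}^T\Sigma_X^{-1}\mathcal C_{(1)}\succeq\theta^2P_U.$$
This matrix has rank at most $R$ and is supported on at most $h$ cells. Since $h^2b=N\theta^4$, Lemma 5 with $(\lambda_0,h_0,b_0)=(\theta^2,h,b)$ shows that $Z$ captures $U$.

By Lemmas 3 and 2(a), every $Z^T\mathrm{vec}\,\hat T_i^3$ is within $\tau$ of its mean. Hence $J\subseteq\mathcal A_1^*$. For $i\notin J$, we get $\|\mathcal C_{[i,,]}\|_F\le(2/\sqrt3)\,2\tau\le3\tau$. Therefore $\|\mathcal C_{[J^c,,]}\|_F\le3\tau\sqrt{s_1}\le\theta/2$, and Lemma 1(c) applies. Here $L\le s_1$ and $\sqrt L\,k_2k_3/\theta^2\le\sqrt{s_1N}$, which gives (6). ∎

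**Lemma 7 (Step 2).** *If $W$ captures $U_1(\mathcal C)$ and satisfies (6), then with high probability the outputs of Algorithm 2 capture $U_2(\mathcal C)$ and $U_3(\mathcal C)$.*

*Proof.* By (4), (6) and Lemma 3, folds 4 to 8 supply conditionally independent $\epsilon$-copies of $\mathcal T=\mathcal T_W$. Since $W^T\Sigma_XW\preceq I$, Lemma 1(a) applies with $a=\sqrt3/2$. Thus $\sigma_*(\mathcal T)\ge\theta/2$, and $U_m(\mathcal T)=U_m(\mathcal C)$ for $m=2,3$.

Let $\mathcal T^\circ$ equal $\mathcal T$ on $J_1\times J_2\times J_3$ and zero elsewhere. Its unfoldings have rank at most $R$. By Lemma 4(a) and (3),
$$\|\mathcal T-\mathcal T^\circ\|_F^2\le4C_0\epsilon^2\sqrt L\,k_2k_3\,\ell.$$
The same lemma gives $J_m\subseteq\mathcal A_m^*$ for each sparse response mode. Hence $|J_1||J_2||J_3|\le Lk_2^2k_3^2$.

For $m\ne m^*$, the restricted unfolding has at least as many columns as rows. Lemma 4(b), the triangle inequality, (6) and (5) give
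$$\|(I-P_{V_m})\mathcal T_{(m)}\|^2\le C\epsilon^2\sqrt L\,k_2k_3\,\ell\le\theta^2/16.$$
So $V_m$ captures $U_m(\mathcal T)$. If $m^*=1$, the proof is complete.

Otherwise let $A=(\mathcal T\times_{m\ne m^*}V_m^T)_{(m^*)}$. By Lemma 1(a), its column space is $U_{m^*}(\mathcal C)$ and its nonzero singular values are at least $3\theta/8$. It has at most $R^2$ columns and at most $s_{\max}$ nonzero rows. By Lemma 2(a), every row is estimated on fold 8 with error at most $\tau'$. After thresholding, the zero rows are exact and the others have error at most $2\tau'$. The total error is at most $2\tau'\sqrt{s_{\max}}\le3\theta/32$. Lemma 1(b) and (c) finish the proof. ∎

**Step 3: selection.** By Lemmas 6 and 7, the pooled frames $V_2,V_3$ capture $U_2(\mathcal C),U_3(\mathcal C)$, because enlarging a span preserves this property. Each has at most $3R$ columns.

By Lemmas 3 and 2(a), every matrix $V_2^T\hat T_i^9V_3$ is within $\tau$ of its mean. That mean is zero for $i\notin\mathcal A_1^*$. For $i\in\mathcal A_1^*$, Lemma 1(a) shows that it has norm at least $3\mu/4>2\tau$. Thus $\hat{\mathcal A}_1=\mathcal A_1^*$. The noise bound holds for arbitrary frames of this size, so if $\mathcal C=0$ the algorithm correctly returns empty sets and zero. This settles the null case.

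Identify $\mathcal B$ with $\mathcal B_{[\mathcal A_1^*,,]}$. By Lemma 3, the tensors $\tilde{\mathcal B}^{10},\dots,\tilde{\mathcal B}^{13}$ are conditionally independent $\sigma_2\epsilon$-copies of $\mathcal B$, and $\sigma_2\le1$. Since $\mathcal B=\mathcal C\times_1\Sigma_X^{-1}$, Lemma 1(a) applies with $a=1$. Hence $\sigma_*(\mathcal B)\ge\theta$. In modes 2 and 3, the tensor $\mathcal B$ has the same subspaces and active sets as $\mathcal C$, and its active slices have norm at least $\mu$.

In line 3 of Algorithm 3, the nonzero singular values of the mean are at least $3\theta/4$. The noise has norm at most $C\epsilon\sqrt{s_1+R^2+\ell}\le3\theta/16$. So $V_1$ captures $U_1(\mathcal B)$ by Lemma 1(b) and (c). In line 4, the noise in each slice has norm at most $\tau$. The mean slice is zero at inactive indices and has norm at least $3\mu/4>2\tau$ at active ones. This proves (i).

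**Step 3: estimation.** Let $A_m=(\mathcal B\times_{j\ne m}V_j^T)_{(m)}$. Its nonzero rows lie in $\hat{\mathcal A}_m$, and it has at most $9R^2$ columns. By Lemma 1(a), Lemma 1(b) and Lemma 2(a), with probability at least $1-e^{-t}$,
$$\|(I-\hat P_m)\mathcal B_{(m)}\|_F\le\tfrac43\|(I-\hat P_m)A_m\|_F\le C\sigma_2\epsilon\sqrt{R(s_m+R^2+t)}.$$
The fold 13 noise is projected onto a space of dimension at most $R^3$. Its norm is therefore at most $C\sigma_2\epsilon\sqrt{R^3+t}$ with probability at least $1-e^{-t}$. Telescoping the three projections gives
$$\|\hat{\mathcal B}-\mathcal B\|_F\le\sum_{m=1}^3\|(I-\hat P_m)\mathcal B_{(m)}\|_F+C\sigma_2\epsilon\sqrt{R^3+t},$$
which proves (ii). ∎

### S.3 Proof of Corollary 1

Before rescaling, $\sigma_1^2I\preceq\Sigma_X\preceq(\alpha+\sigma_1)^2I$ and $\|\Sigma_{\mathcal Y}\|\le\nu^2/(\alpha+\sigma_1)^2$. This gives Assumption 1.

Each unfolding of $\mathcal C$ has nonzero singular values $\vartheta_r$, and the $i$th mode-$m$ slice has spectral norm $\max_r\vartheta_r|u_{mr,i}|$. The span of the relevant columns contains $U_1(\mathcal C)$, is invariant under $\Sigma_X^{-1}$, and is supported on $\mathcal A_1^*$. Assumption 2 follows. Condition 1 holds because $\Gamma\Gamma^T$ dominates $\gamma_*^2$ times the projection onto that span.

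Next consider the population deflation of Park and Keleş. Its $k$th tensor is $\mathcal B\times_1\Sigma_k$, where
$$\Sigma_1=\Sigma_X,\qquad \Sigma_{k+1}=\Sigma_k-\frac{\Sigma_kq_kq_k^T\Sigma_k}{q_k^T\Sigma_kq_k},$$
and $q_k$ is the leading mode-1 loading. By induction, $\Sigma_k$ leaves each of the orthogonal spaces $\mathrm{span}(\Gamma_r)$ invariant. A step led by component $r$ lowers the rank on $\mathrm{span}(\Gamma_r)$ by one and leaves the other components unchanged. So component $r$ leads with nonzero weight at most $K_r$ times.

Since $K=\sum_rK_r$ and $\vartheta_*>0$, every component leads at least once, and it is undeflated on the first such occasion. Hence $\vartheta_R\ge\vartheta_*$ and $\mu\ge\delta\theta/\sqrt{s_1s_2s_3}$.

Finally, $R\le\min_ms_m$ gives $s_{\max}R^2\le s_1s_2s_3$. The expression in braces in (4) is then at most $(3+2\delta^{-2})s_1s_2s_3\ell/\theta^2$, so (2) implies (4). The last claim follows from $R\le\min(K,s_1)$. ∎

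### S.4 Proof of Theorem 2

**The models.** For unit vectors $u_1,u_2,u_3$, set
$$\Sigma_X=\tfrac12I+\lambda u_1u_1^T,\qquad \sigma_2^2=\tfrac12,\qquad \mathcal B=(\theta/\xi)\,u_1\circ u_2\circ u_3,\qquad \xi=\tfrac12+\lambda.$$
Then $\mathcal C=\theta\,u_1\circ u_2\circ u_3$ and $\Sigma_{\mathcal Y}=\frac12I+(\theta^2/\xi)zz^T$, where $z=\mathrm{vec}(u_2u_3^T)$. Let $u_m$ have exactly $s_m$ nonzero entries, each equal to $\pm s_m^{-1/2}$. All these models lie in $\mathcal P$. We consider two testing problems, whose null models also lie in $\mathcal P$.

- *Problem I.* The $u_m$ are independent and uniform among such vectors. The null has $\Sigma_X=\frac12I$, $\sigma_2^2=\frac12$ and $\mathcal B=0$.
- *Problem II.* The vector $u_1$ is fixed, and $u_2,u_3$ are as in Problem I. The null has the same $\Sigma_X$ and $\sigma_2$ as the alternative, and $\mathcal B=0$.

Whiten $(x_i,\mathrm{vec}\,Y_i)$ by its null covariance. This preserves polynomial degrees. The alternative covariance becomes $I+\Psi$, where $\Psi=\Phi G\Phi^T$ and $\Phi$ has columns $(u_1,0)$ and $(0,z)$. The symmetric $2\times2$ matrix $G$ is deterministic, with
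$$0\le G_{11}\le2\lambda,\qquad 0\le G_{12}\le2\theta,\qquad 0\le G_{22}\le4\theta^2.$$
In Problem II, $G_{11}=0$.

**Hermite expansion.** We use the determinant method of Bandeira et al. (2020, 2021), and we include its derivation. Let $H_{\mathbf a}$ be the orthonormal Hermite polynomials of the whitened sample. Let $c_{\mathbf a}(\Psi)$ be the mean of $H_{\mathbf a}$ when each observation has covariance $I+\Psi$. With $\Psi'$ an independent draw from the prior, Cauchy–Schwarz gives
$$(\mathbb E_1f-\mathbb E_0f)^2\le\mathrm{Var}_0f\cdot\mathbb E\sum_{1\le|\mathbf a|\le D}c_{\mathbf a}(\Psi)c_{\mathbf a}(\Psi').\tag{7}$$

For $g\sim N(0,I+\Psi)$, the Hermite generating function has mean $\mathbb E\,e^{y^Tg-\|y\|^2/2}=e^{y^T\Psi y/2}$. Hence $c_{\mathbf a}$ vanishes for odd $|\mathbf a|$ and is a homogeneous polynomial of degree $j$ for $|\mathbf a|=2j$.

For small $t$, the likelihood ratios for covariances $I+t\Psi$ and $I+t\Psi'$ are square integrable under the null. Gaussian integration shows that their inner product is $\det(I-t^2\Psi\Psi')^{-n/2}$. By Parseval's identity, $\sum_{|\mathbf a|=2j}c_{\mathbf a}(\Psi)c_{\mathbf a}(\Psi')$ is the coefficient of $t^{2j}$ in this function.

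Put $\omega_m=\langle u_m,u_m'\rangle$ and $\Delta=\Phi^T\Phi'=\mathrm{diag}(\omega_1,\omega_2\omega_3)$. The nonzero eigenvalues of $\Psi\Psi'$ are those of $(G\Delta)^2$. The matrix $G\Delta$ has the same eigenvalues as $|\Delta|^{1/2}G|\Delta|^{1/2}\mathrm{sign}(\Delta)$, whose squared Frobenius norm is at most
$$Q=G_{11}^2\omega_1^2+8\theta^2|\omega_1\omega_2\omega_3|+16\theta^4\omega_2^2\omega_3^2.$$
So $\Psi\Psi'$ has at most two nonzero eigenvalues, each of modulus at most $Q$. The coefficient of $t^{2j}$ is therefore bounded in modulus by that of $(1-t^2Q)^{-n}$, which is $\binom{n+j-1}{j}Q^j\le(nQ)^j$. The expectation in (7) is at most
$$\sum_{1\le j\le D/2}n^j\,\mathbb EQ^j.\tag{8}$$

**Overlap moments.** For a random mode $m$, the variable $s_m\omega_m$ is a sum of $O$ independent signs, where $O$ is the hypergeometric overlap of the two supports. Expectations of convex functions of $O$ are bounded by those for a $\mathrm{Bin}(s_m,s_m/d_m)$ variable (Hoeffding, 1963, Theorem 4). For $|t|\le1$, we have $\cosh t-1\le t^2$, and so
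$$\mathbb E\,e^{ts_m\omega_m}=\mathbb E(\cosh t)^O\le\exp(s_m^2t^2/d_m).$$
Taking $t=\pm k_m/s_m$ gives $\mathbb E\,e^{k_m|\omega_m|}\le2e$. Thus $\|\omega_m\|_{L^q}\le6q/k_m$ for every integer $q\ge1$.

Let $2j\le D$. In Problem I, independence and Minkowski's inequality give
$$\|Q\|_{L^j}\le CD^4\Big(\frac{\lambda^2}{k_1^2}+\frac{\theta^2}{k_1k_2k_3}+\frac{\theta^4}{k_2^2k_3^2}\Big).$$
In Problem II, $Q\le9\theta^2|\omega_2\omega_3|$, so $\|Q\|_{L^j}\le CD^2\theta^2/(k_2k_3)$.

Choose Problem II if the first summand of $N^*$ is the larger one, and Problem I otherwise. Then $\|Q\|_{L^j}\le CD^4/N^*$. For small $c$, the sum (8) is bounded by a geometric series with total at most $CnD^4/N^*$. This proves (i).

**Part (ii).** Take $\Sigma_X=\frac12I+\lambda e_1e_1^T$, $\sigma_2^2=\frac12$ and
$$\mathcal C^{(j)}=e_1\circ(\theta e_1+\mu e_j)\circ e_1,\qquad 2\le j\le d_2,$$
where the $e_j$ are coordinate vectors. These models lie in $\mathcal P$ and have distinct active sets $\{1,j\}$. Each has Kullback–Leibler divergence $n\mu^2/\xi\le2n\mu^2$ from the model with cross-covariance $\theta\,e_1\circ e_1\circ e_1$. The mutual information between a uniform $j$ and the data is therefore at most $2n\mu^2$. Fano's inequality gives the claim. ∎
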